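# Sparse variable metric updates with nested dissection: almost optimal evaluation complexity for every treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract** Cutting-plane methods minimize a convex function of $n$ variables with about $n$ gradient evaluations per digit, regardless of its conditioning. It is shown that, for a sparse function, the dimension in this count can be replaced by the treewidth $w$ of the sparsity pattern, up to a subpolynomial factor, provided that pieces of the gradient can be evaluated separately. The objective is a convex function on a box, given as a sum of elements that have bounded gradients and need not be convex. A deterministic variable metric method is proposed whose element evaluations cost as much as $(w+1)n^{o(1)}$ full gradients, when the cost of a full gradient and the inverse relative accuracy are at most $\exp(n^{o(1)})$. In the worst case, the cost of $w+1$ full gradients is necessary for deterministic methods. In particular, $n^{3/2+o(1)}$ element evaluations suffice for planar patterns. The result extends to monotone variational inequalities. Only evaluations are counted, and the auxiliary problems of the method are assumed to be solved exactly.

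**Keywords** Variable metric method · Large-scale problems · Sparsity · Nested dissection · Oracle complexity

**Mathematics Subject Classification** 90C25 · 90C06 · 90C60

## 1 Introduction

The subject of the present paper is the problem

$$\begin{array}{ll}\min & f(x)=\sum_{r=1}^{l} f_r(x_{C_r})\\ \text{subject to} & x\in Q:=[-1,1]^n .\end{array}\tag{1}$$

The sum $f$ is assumed to be convex, but the elements $f_r$ are not. The index sets $C_r$ are known, and each element is a black box that returns its gradient at a cost $c_r\ge 1$. A full gradient therefore costs $N=\sum_r c_r$. The *sparsity pattern* is the graph in which two indices are adjacent when they belong to a common $C_r$. Its *treewidth* is the least $w$ for which it has a chordal extension whose cliques have at most $w+1$ vertices.

Sparse quasi-Newton methods were designed to make such problems cheap even when they are large and ill-conditioned. The updates of Toint [20] and Fletcher [7] impose the pattern on the approximate Hessian. Yamashita [22] instead updates selected entries of its inverse and recovers the others by positive definite matrix completion on a chordal extension. Unlike partitioned updating [9], this preserves positive definiteness when the elements are nonconvex. However, the superlinear convergence proved in [22] is local and asymptotic. It does not say how much of the work of *solving* (1) is saved by a chordal extension with small cliques.

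The standard of comparison is given by cutting-plane methods [18,21]. They reach accuracy $\varepsilon$ with $n$ full gradients, up to a factor logarithmic in $n/\varepsilon$, and this is optimal for dense problems [17]. Mokhtari and Patitucci [15] have recently obtained global bounds for quasi-Newton methods that benefit from a sparse Hessian. These bounds are polynomial in $1/\varepsilon$ or in the condition number, and the authors note that they know of no localization method that exploits Hessian sparsity.

Much more is known when every element is convex. Dong et al. [5] showed that $\sum_r|C_r|$ element evaluations then suffice, up to logarithms, for any pattern. Fast interior point methods for convex elements are given in [6,11]. These results depend on the convexity of each element: for example, a tangent of $f_r$ is used in [5] as a lower bound for $f_r$. Griewank and Toint [10] showed that a chordal pattern allows the elements to be convexified locally. Globally this can be impossible (see Example 1), and even when it is possible, the black boxes do not supply the convex splitting.

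The present paper proves that no convex splitting is needed. Let $G$ bound the element gradients and put $\ell=\ln(3nNG/\varepsilon)$. Then (1) can be solved to accuracy $\varepsilon$ at a total evaluation cost of

$$N\,(w+1)\cdot \ell^{O(1)}\exp\!\big(O(\sqrt{\ln n\,\ln \ell}\,)\big).\tag{2}$$

If $\ell=n^{o(1)}$, this is the cost of $(w+1)n^{o(1)}$ full gradients. The factor $w+1$ cannot be improved by any deterministic method. Since the dependence on $w$ is linear, the bound remains useful for the large treewidths that arise from meshes. For $\ell=n^{o(1)}$ and $O(n)$ elements of unit cost, the numbers of element evaluations are as follows.

| Pattern | Cutting planes | Present paper |
|---|---|---|
| Treewidth $w$ | $n^{2+o(1)}$ | $(w+1)\,n^{1+o(1)}$ |
| Planar | $n^{2+o(1)}$ | $n^{3/2+o(1)}$ |
| Three-dimensional grid | $n^{2+o(1)}$ | $n^{5/3+o(1)}$ |

Two restrictions should be noted. First, the elements are evaluated individually, so (2) does not bound the number of calls to an oracle that returns only full gradients. Second, arithmetic between evaluations is not counted.

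The method works on a nested dissection [8] of the pattern. It uses the following substitute for convex elements: once a separator is fixed, evaluations made independently in the separated parts can be combined into exact gradients of $f$. The obvious way to exploit this is to run a cutting-plane method on each separator and to solve the parts anew for each cut. This *multiplies* the sizes of the separators along a branch. The proposed method shares one metric and one potential function among all subproblems, and the sizes are only *added*.

Several ingredients are borrowed. The potential is an analogue of the trace and log-determinant function of [7,22], combined with ideas from volumetric methods [21] and $\ell_p$ Lewis weights [13,14]. The two-sided estimates for $p$th powers are of the kind used in [1]. The second trial point is an extragradient step [12], a device that has been combined with the ellipsoid method in [2]. Changing the metric along a difference of gradients goes back to Shor's $r$-algorithm [19], and the output is an accuracy certificate in the sense of [16]. The new part is the recursion of Sect. 3, whose progress per call has no polynomial dependence on the sizes of the separators.

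The paper is organized as follows. Dissections are introduced in Sect. 2, and the method is described in Sect. 3. Its evaluation complexity is established in Sect. 4. In Sect. 5, the bound (2) and its consequences are derived, together with the lower bound. Section 6 contains concluding remarks.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $x_S$ is the subvector indexed by $S$. Vectors indexed by a subset are padded with zeros when necessary. All constants in $O(\cdot)$ are absolute unless stated otherwise.

## 2 Nested dissection of the sparsity pattern

The analysis uses only the following properties of the element gradients.

**Assumption 1** Maps $g_r:[-1,1]^{C_r}\to R^{C_r}$ are given, the sets $C_r$ cover $\{1,\dots,n\}$, and $g(x)=\sum_r g_r(x_{C_r})$.

(i) A constant $G$ with $\sum_r\sup\|g_r\|_1\le G$ is known.

(ii) There exists $x_*\in Q$ such that $g(z)^T(x_*-z)\le0$ for all $z\in Q$.

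If $g(z)$ is a subgradient of a convex function $f$ at every $z\in Q$, then (ii) holds at a minimizer. More generally, (ii) holds whenever $g$ is monotone [4].

An *$\varepsilon$-certificate* consists of finitely many points $z^k\in Q$ and probabilities $\pi_k$ such that

$$\sum_k\pi_k\,g(z^k)^T(z^k-x)\le\varepsilon\qquad\forall x\in Q .$$

Put $\bar x=\sum_k\pi_kz^k$. In the convex case, a certificate gives $f(\bar x)-\min_Qf\le\varepsilon$. In the monotone case, it gives $g(x)^T(\bar x-x)\le\varepsilon$ for all $x\in Q$.

The following example illustrates that (1) cannot be reduced to convex elements on the cliques of a chordal pattern.

*Example 1* Let $\rho=x_1^2+x_2^2$ and

$$f(x)=x_3(x_1^2-x_2^2)+2x_4x_1x_2+(\tfrac13+x_3^2+x_4^2)\rho+2(\rho^2+x_3^2+x_4^2+x_3^4+x_4^4).$$

The maximal cliques are $\{1,2,3\}$ and $\{1,2,4\}$. The leading $2\times2$ block of the Hessian is at least $(\frac16+8\rho)I$. For $i=3,4$, the $i$th diagonal entry is at least $2(2+12x_i^2)$, and the rest of the $i$th column has squared norm at most $4\rho(2+12x_i^2)$. A Schur complement shows that $f$ is convex.

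Suppose that $f=f_1(x_1,x_2,x_3)+f_2(x_1,x_2,x_4)$ with smooth convex $f_1,f_2$. Let $K_1,K_2$ be their Hessians in $(x_1,x_2)$ at the origin. Convexity at $(0,0,\pm\frac12)$ forces $\operatorname{trace}K_i\ge1$ for $i=1,2$, whereas $K_1+K_2=\frac23I$. Since the contradiction is strict, mollification excludes nonsmooth splittings as well.

**Definition 1** A *dissection* is a rooted tree together with a partition of $\{1,\dots,n\}$ into nonempty sets $S_v$, one for each node $v$. Let $A_v$ be the union of $S_u$ over the proper ancestors $u$ of $v$. Each element $r$ must be assigned to a node $v$ with $C_r\subseteq A_v\cup S_v$.

Let $T_v$ be the subtree rooted at $v$, and let $\alpha_v$ be the total cost of the elements assigned to $T_v$. Then $\alpha_v\ge1$, the root has $\alpha_v=N$, and $\sum_c\alpha_c\le\alpha_v$, where $c$ ranges over the children of $v$. The root has level $0$, and $h$ denotes an upper bound on the number of levels. Put

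$$W=\sum_v\alpha_v|S_v|,\qquad d=\max_v|A_v\cup S_v| .$$

Note that $\max\{n,N\}\le W\le Nd$.

**Lemma 1** *Suppose that the pattern has treewidth $w$. Let $h\ge1$ and $k=\lceil n^{1/h}\rceil$. Then there is a dissection with at most $h$ levels, at most $3n/(w+1)$ nodes, and $|S_v|\le k(w+1)$ for all $v$.*

*Proof* Start with the set of all indices. A set of $s\le k(w+1)$ indices becomes a leaf.

For a larger set, root a tree decomposition of the induced graph. Choose a lowest bag whose subtree still covers more than $s/k$ indices, put this bag into the separator, and discard the covered indices. This can be repeated fewer than $k$ times, and removal of the separator leaves components of size at most $s/k$. Enlarge the separator to exactly $k(w+1)$ indices and take it as $S_v$. Merge components as long as their union has size at most $s/k$. At most $2k$ groups remain, and they are treated recursively.

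A set at level $h-1$ has at most $k$ indices and is a leaf. There are at most $n/(k(w+1))$ internal nodes, each with at most $2k$ children. Finally, each $C_r$ is a clique, and so it lies on a single branch. □

From now on, $g$ and $\varepsilon$ are scaled so that $G=1$, and $0<\varepsilon\le1$ is assumed. Let $\Pi$ be the coordinatewise projection onto $Q$. For $z\in R^n$, define

$$\hat g_v(z)=\sum_{r\text{ assigned to }v}g_r\big((\Pi z)_{C_r}\big)+\operatorname{sign}(z-\Pi z)_{S_v}.$$

This vector is supported in $A_v\cup S_v$ and depends only on $z_{A_v\cup S_v}$. Moreover, $\sum_v\sup\|\hat g_v\|_1\le n+1$. Since $\|g\|_\infty\le1$,

$$\sum_v\hat g_v(z)^T(x-z)\le g(\Pi z)^T(x-\Pi z)\qquad\forall x\in Q,\ z\in R^n.\tag{3}$$

For $y\in R^{A_v}$, let

$$M_v^y(x)=\max_z\sum_{u\in T_v}\hat g_u(z)^T(x-z).$$

The maximum is over all $z$ with $z_{A_v}=y$ such that every $\hat g_u$, $u\in T_v$, has already been evaluated at $z_{A_u\cup S_u}$. Thus $M_v^y$ can only increase during the computation. At the root it is written as $M$.

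Points recorded in different child subtrees can be joined whenever they agree on $A_v\cup S_v$. Hence, if $\hat g_v$ has been evaluated at $z\in R^{A_v\cup S_v}$ with $z_{A_v}=y$, then

$$\hat g_v(z)^T(x-z)+\sum_cM_c^z(x)\le M_v^y(x)\qquad\forall x\in R^n.\tag{4}$$

## 3 Variable metric updates with nested dissection

In this section, the method is described. Its parameters are

$$L=C_0h^2\ell,\qquad \delta=\frac{10^{-6}}{L},\qquad\sigma=\frac{\delta}{18L},\qquad\lambda_0=\frac{3WL}{\varepsilon},$$

where $C_0\ge100$ is an absolute constant fixed in Lemma 3.

The method uses pairs $\theta=(m,D)$ consisting of a center $m\in R^n$ and a factor $D\in R^{n\times n}$ of the metric. For $i\in S_v$, the $i$th column $d_i$ of $D$ must satisfy

$$D_{ii}>0,\qquad D_{ji}=0\quad\text{if } j\in A_v,\text{ or if } j\in S_v\text{ and }j<i .$$

Its other entries are free. The matrix formed by the columns in $S_v$ is denoted by $D_v$. For $\xi\in R^n$, write $\theta+\xi=(m+\xi,D)$. For an affine function $b$ on $R^n$, put

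$$b[\theta]=\big(b(m),\,D^T\nabla b\big)\in R^{n+1}.$$

Finally, let

$$\psi(t)=\int_0^t\min\{1,\,s^{1/L}/e\}\,ds .$$

This convex function has slope at most $1$, and on $[0,e^L]$ it is a multiple of $t^{1+1/L}$.

**Definition 2** A *cut* $F$ consists of an affine function $a$ and finitely many affine functions $b_j$, called its *kinks*, with weights $\nu_j>0$. It defines

$$F(\theta)=a(m)+\sum_j\nu_j\psi(\|b_j[\theta]\|),\qquad F^{\kappa}(x)=a(x)+\kappa\sum_j\nu_j|b_j(x)| .$$

Let $\kappa_v=1+3\operatorname{level}(v)/L$. The cut is *valid for $(v,y)$ with multiplier $\lambda$* if $F^{\kappa_v}\le\lambda M_v^y$ on $R^n$.

Cuts are added by adding the affine parts and joining the lists of kinks. They are multiplied by a nonnegative scalar by scaling $a$ and the $\nu_j$. Multipliers are added and scaled accordingly.

The initial potential is

$$\Phi_0(\theta)=\tfrac12\|m\|^2+\tfrac12\|D\|^2-\sum_v\alpha_v\sum_{i\in S_v}\ln D_{ii}.$$

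A *model* is a function $\Phi(\theta)=\Phi_0(\theta-x^0)+F(\theta)$, where $x^0\in R^n$ and $F$ is a cut. Translating a model or adding a cut gives another model. Models are continuously differentiable and strongly convex. Thus, for $y\in R^{A}$, the value

$$\operatorname{val}(\Phi,y)=\min\{\Phi(\theta)\mid m_A=y\}$$

is attained at a unique point.

The method consists of two mutually recursive procedures. In both, $\alpha=\alpha_v$, and $\theta^0=(m^0,D^0)$ is the minimizer of $\Phi$ subject to $m_{A_v}=y$. For a vector $\eta$ supported in $S_v$, put $|\eta|=\|(D^0_v)^T\eta\|$.

The procedure Update returns a cut with multiplier at most $\lambda$ and reports whether it was *successful*. The procedure Probe fixes the separator at a trial point and lets the children work. It then returns a cut and a vector $\eta$, which serves as a reduced gradient with respect to the separator.

**Procedure** Probe$(v,y,\Phi,\xi,\lambda)$

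**Step P1** Put $z=(m^0+\xi)_{A_v\cup S_v}$ and evaluate $\hat g_v(z)$.

**Step P2** Perform *sweeps* with $\mu=2\lambda,\lambda,\lambda/2,\dots$ until one is completed. Consecutive sweeps visit the children in opposite orders.

Each sweep starts from $\Psi=\Phi(\,\cdot-\xi)$ and $\mu_c=0$ for all children $c$. For each child in turn, it calls Update$(c,z,\Psi,\mu-\mu_c)$ repeatedly until $\mu_c=\mu$. After every call, it adds the returned cut to $\Psi$ and the returned multiplier to $\mu_c$. The sweep is *abandoned* as soon as the sum of $\alpha_c$ over its successful calls reaches $104\alpha/\sigma$.

**Step P3** If the first sweep was completed, let $P$ be the sum of its cuts and put $\bar\mu=2\lambda$.

Otherwise, let $\mu$ be the parameter of the completed sweep. Suppose that the preceding sweep used the order $c_1,c_2,\dots$ and was abandoned at $c_j$ with $\mu_{c_j}=\mu'$. Let $P'$ be the sum of its cuts, and let $P_i$ be the sum of the cuts of $c_i$ in the completed sweep. Put

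$$P=\frac13P'+\frac23\Big(\sum_{i>j}P_i+\Big(1-\frac{\mu'}{2\mu}\Big)P_j\Big),\qquad\bar\mu=\frac{2\mu}{3}.\tag{5}$$

In either case, add the affine function $\bar\mu\,\hat g_v(z)^T(x-z)$ to $P$.

**Step P4** For $t\in[0,1]$, let $\theta(t)$ minimize $\Phi(\theta)+tP(\theta+\xi)$ subject to $m_{A_v\cup S_v}=m^0_{A_v\cup S_v}$. Let $\Phi(\theta^0)+\gamma(t)$ be the minimum, and let $\eta(t)$ be the gradient of this objective with respect to $m_{S_v}$ at $\theta(t)$. Choose the least $t$ at which one of the following holds:

$$\text{(I) }\gamma(t)=2\delta\alpha,\qquad\text{(II) }|\eta(t)|=\alpha,\qquad\text{(III) }t=\tfrac12 .$$

The first condition in this list that holds is the *type* of the probe. Return the cut $F=tP$, its multiplier $t\bar\mu$, and $\eta=\eta(t)$. Return also the affine function

$$\bar a=a+\sum_j\nu_js_jb_j ,$$

where $a,\nu_j,b_j$ are the data of $F$, and $s_j\in[-1,1]$ is the first component of the gradient of $\psi(\|\cdot\|)$ at $b_j[\theta(t)+\xi]$.

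The functions $\gamma(t)$ and $\eta(t)$ are continuous and vanish at $t=0$. Therefore, Step P4 is well defined and selects $t>0$. At a leaf, the first sweep is empty and is completed at once.

**Procedure** Update$(v,y,\Phi,\lambda)$

**Step U1** Obtain $(F_1,\lambda_1,\eta_1,\bar a_1)$ from Probe$(v,y,\Phi,0,\lambda/\sigma)$. If its type is III, return $\sigma F_1$ and report that the call is unsuccessful. If its type is I, return $\sigma F_1$.

**Step U2** Put $u=(D_v^0)^T\eta_1/\alpha$ and $\xi=-\delta D^0_vu$. Obtain $(F_2,\lambda_2,\eta_2,\bar a_2)$ from Probe$(v,y,\Phi,\xi,\lambda_1)$. If its type is I, or if $\eta_2^TD_v^0u\ge\alpha/2$, return $\sigma F_2$.

**Step U3** Put $\beta=\lambda_2/\lambda_1\le1$. Let $F_3$ be $\frac12(\beta F_1+F_2)$ together with the new kink $b=\beta\bar a_1-\bar a_2$ of weight $1/(4L)$. Return $\sigma F_3$ with multiplier $\sigma\lambda_2$.

Every return other than the first one in Step U1 is reported as successful. An unsuccessful call returns exactly the multiplier $\lambda$.

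**Nested variable metric method**

**Step 0** Choose a dissection. Set $\Phi=\Phi_0$ and $\lambda=0$.

**Step 1** Call Update at the root with the model $\Phi$ and the budget $\lambda_0-\lambda$. Add the returned cut to $\Phi$ and its multiplier to $\lambda$.

**Step 2** If $\lambda<\lambda_0$, go to Step 1.

**Step 3** Find an $\varepsilon$-certificate supported on the points $\Pi z$, where $z$ ranges over the finite set defining $M$.

*Remark 1* Step 3 is a linear feasibility problem and requires no further evaluations.

*Remark 2* The cuts of the children can be combined through (4) only if their multipliers are equal. In (5), every child receives exactly $2\mu/3$. The order is reversed between sweeps so that the correction in (5) consists of initial segments of the completed sweep, whose effect on the potential is known.

## 4 Evaluation complexity of the method

In this section, a successful call at $v$ is shown to raise the potential by a multiple of $\alpha_v/L^3$. The total increase is at most $O(WL)$, and the main theorem follows by comparing the two quantities.

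First, two basic lemmas are given.

**Lemma 2** *Every cut returned by* Update$(v,y,\Phi,\lambda)$ *is valid for $(v,y)$ with the returned multiplier.*

*Proof* The proof is by induction from the leaves. Put $\kappa=\kappa_v$ and $\kappa'=\kappa+3/L\le2$. Every child has multiplier $\bar\mu$ in Step P3, and $\xi_{A_v}=0$. Thus (4) gives $P^{\kappa'}\le\bar\mu M_v^y$. This proves the claim for Steps U1 and U2.

Let $F$ and $\bar a$ be returned by a probe, and let $s=\pm1$. Since $|\bar a-a|\le\sum_j\nu_j|b_j|$,

$$(1+s/L)F^{\kappa'}\ge F^{\kappa}+(s/L)\bar a .$$

Apply this to $\beta F_1$ with the sign $s$ and to $F_2$ with the sign $-s$. Both cuts have multiplier $\lambda_2$. Averaging the two inequalities and choosing the better sign at each $x$ gives

$$\lambda_2M_v^y\ge\tfrac12(\beta F_1+F_2)^{\kappa}+\frac{|b|}{2L}\ge F_3^{\kappa}.\qquad\square$$

It is convenient to write a model as

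$$\Phi(\theta)=a(m)+\sum_j\psi_j(\|b_j[\theta]\|)-\sum_v\alpha_v\sum_{i\in S_v}\ln D_{ii}.\tag{6}$$

Here $n$ of the terms have $\psi_j(t)=t^2/2$ and $b_j(x)=x_j-x_j^0$, and the others have $\psi_j=\nu_j\psi$. In both cases, $\psi_j'(t)$ is nondecreasing and $\psi_j'(t)/t$ is nonincreasing.

Suppose that $\theta$ minimizes $\Phi$ with some components of $m$ fixed. Put $\tau_j=\|b_j[\theta]\|$ and

$$\langle x,x'\rangle=\sum_{j:\tau_j>0}\frac{\psi_j'(\tau_j)}{\tau_j}(\nabla b_j^Tx)(\nabla b_j^Tx').$$

For $i\in S_v$, stationarity in $d_i$ means that $\langle d_i,x\rangle=\alpha_vx_i/D_{ii}$ for every $x$ having the zeros prescribed for $d_i$. It follows that

$$\langle D_vu,D_vu'\rangle=\alpha_vu^Tu',\qquad\langle D_vu,x\rangle=0\quad\text{if }x_{A_v\cup S_v}=0 .\tag{7}$$

The quadratic terms give $\langle x,x\rangle\ge\|x\|^2$, so $\|D_vu\|\le\sqrt N\|u\|$.

**Lemma 3** *If $C_0$ is sufficiently large, then the following hold at every stage of the computation. All multipliers are at most $e^L$. Let $\theta$ be a minimizer used by the method, or the minimizer of a model after a returned cut is added to it. Then $\|b[\theta]\|\le e^L$ for every kink $b$ of these models, and $F(\theta)\le\lambda e^L$ for every returned cut $F$ with multiplier $\lambda$.*

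*Proof* Multipliers grow by a factor of at most $2/\sigma$ per level, so they are bounded by $\Lambda=\lambda_0(2/\sigma)^h$.

Call $\|\nabla a\|_1+\sum_j\nu_j\|\nabla b_j\|_1$ the *slope* of a cut. It is subadditive, and Step U3 multiplies the bound on the slope per unit multiplier by at most $1+1/L$. By induction, a cut produced at $v$ with multiplier $\lambda$ has slope at most

$$(1+1/L)^h\lambda\sum_{u\in T_v}\sup\|\hat g_u\|_1\le2\lambda(n+1).\tag{8}$$

In the same way, $|a(0)|+\sum_j\nu_j|b_j(0)|\le2\lambda(n+1)R$, where $R$ bounds the coordinates of the evaluation points. The gradient and the constant term of a new kink satisfy twice these bounds.

Every model consists of $\Phi_0$ and cuts of total multiplier at most $(n+1)\Lambda$. Indeed, there are at most $n$ nodes, each contributes at most $\Lambda$, and one further cut may be under consideration. Each term has been translated at most $h$ times, by vectors of length at most $\sqrt N$.

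Since $\psi'\le1$, stationarity bounds every free component of $m$ by $h\sqrt N+2(n+1)^2\Lambda$. A fixed component is a free component of an earlier minimizer plus one translation. Hence one may take $R=(h+1)\sqrt N+2(n+1)^2\Lambda$. Also, $\|D\|\le\sqrt{nN}$.

Consequently, the slopes, the norms $\|b[\theta]\|$ and the ratios $F(\theta)/\lambda$ are at most $(2nNh\Lambda)^{O(1)}$. The logarithm of this quantity is $O(\ell+h\ln L)=O(L/\sqrt{C_0})$, which is at most $L$ for large $C_0$. □

Next, the behavior of a model around its minimizer is estimated. Fix a call Update$(v,y,\Phi,\lambda)$, write $\Phi$ as in (6), and take $\tau_j$ and $\langle\cdot,\cdot\rangle$ at $\theta^0$. Define

$$q_j(t)=\frac{\psi_j'(\tau_j+t)}{\tau_j+t}\,t^2\quad(t>0),\qquad q_j(0)=0 .$$

Then $q_j(t)/t$ is nondecreasing and $q_j(t)/t^2$ is nonincreasing. For $\theta$ with $m_{A_v}=y$, put

$$t_j(\theta)=\|b_j[\theta]-b_j[\theta^0]\|,\qquad H(\theta)=\sum_jq_j(t_j(\theta)),\qquad B(\theta)=\Phi(\theta)-\Phi(\theta^0).$$

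A vector $x$ is said to be *dominated by $\theta$* if $x_{A_v}=0$ and $|\nabla b_j^Tx|\le t_j(\theta)$ for all $j$. Both $m-m^0$ and $(D_v-D_v^0)u$, for $\|u\|\le1$, have this property.

**Lemma 4** *Suppose that $m_{A_v}=y$ and that $\|b_j[\theta]\|\le e^L$ for all kinks of $\Phi$. Let $x$ be dominated by $\theta$, and let $\|u\|\le1$.*

(a) *$H(\theta)\le2LB(\theta)$.*

(b) *If $\xi=\delta D_v^0u$, then $B(\theta-\xi)\le25LB(\theta)+12\delta^2\alpha$.*

(c) *If $\eta$ is supported in $S_v$ and $|\eta|\le\alpha$, then $|\eta^Tx|\le\sqrt{2\alpha H(\theta)}+2H(\theta)$.*

(d) *If $\theta'=(m',D')$ satisfies $m'_{A_v}=y$ and $\rho=\nabla_m\Phi(\theta')$, then*

$$|\rho^TD_v^0u|\le6\sqrt{\alpha H(\theta')},\qquad|\rho^Tx|\le6H(\theta')+6H(\theta).$$

*Proof* Let $\varphi_j=\psi_j(\|\cdot\|)$. Where its Hessian exists at a point of norm $r$, the eigenvalues are $\psi_j''(r)$ and $\psi_j'(r)/r$. Both are at most $\psi_j'(r)/r$. Both are at least $\psi_j'(r)/(Lr)$, provided that $r<e^L$ in the case of a kink.

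If $\|p\|=\tau_j$ and $\|p'-p\|=t>0$, then

$$\|\nabla\varphi_j(p')-\nabla\varphi_j(p)\|\le6q_j(t)/t.\tag{9}$$

For $t\le\tau_j/2$, this follows from the Hessian bound, because the norm on the segment lies between $(\tau_j+t)/3$ and $\tau_j+t$. For $t>\tau_j/2$, the left-hand side is at most $2\psi_j'(\tau_j+t)$, and $\tau_j+t\le3t$.

By the optimality of $\theta^0$, $B(\theta)$ is the sum of the linearization errors at $\theta^0$ of the terms in (6). All of these errors are nonnegative.

(a) The lower bound on the Hessian shows that the $j$th error is at least $q_j(t_j(\theta))/(2L)$.

(b) Translation does not change the error of the logarithmic terms, and by (9) the $j$th error is at most $6q_j$. Hence $B(\theta-\xi)\le B(\theta)+6H(\theta-\xi)$. Moreover, $q_j(s+t)\le2q_j(s)+2q_j(t)$, and (7) gives

$$\sum_jq_j(|\nabla b_j^T\xi|)\le\langle\xi,\xi\rangle\le\delta^2\alpha .$$

Terms with $\tau_j=0$ do not contribute here, since $|\nabla b_j^TD_v^0u|\le\tau_j$. The claim now follows from (a).

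(c) The rows of $D_v^0$ indexed by $S_v$ form a nonsingular triangular matrix. Thus $x=D_v^0\zeta+x'$ with $x'_{A_v\cup S_v}=0$. Put $p=D_v^0(D_v^0)^T\eta/\alpha$. By (7), $\eta^Tx=\langle p,x\rangle$ and $\langle p,p\rangle\le\alpha$. Also, $|\nabla b_j^Tp|\le\tau_j$.

If $t_j\le\tau_j$, then $\psi_j'(\tau_j)t_j^2/\tau_j\le2q_j(t_j)$. By the Cauchy–Schwarz inequality, these terms contribute at most $\sqrt{2\alpha H(\theta)}$ to $|\langle p,x\rangle|$. A term with $t_j>\tau_j$ contributes at most $\psi_j'(\tau_j)t_j\le2q_j(t_j)$.

(d) Put $t_j'=t_j(\theta')$. If $p_{A_v}=0$, then $\nabla_m\Phi(\theta^0)^Tp=0$, so (9) gives

$$|\rho^Tp|\le6\sum_{j:t_j'>0}\frac{q_j(t_j')}{t_j'}\,|\nabla b_j^Tp| .$$

For $p=D_v^0u$, use $q_j(t)/t^2\le\psi_j'(\tau_j)/\tau_j$, the Cauchy–Schwarz inequality and (7). For $p=x$, use $t\,q_j(t')/t'\le q_j(t')+q_j(t)$, which holds because $q_j(t)/t$ is nondecreasing. □

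None of these estimates involves $|S_v|$ or $|A_v|$. This is why the final bound is linear in the sizes of the separators. The key lemma can now be proved.

**Lemma 5** *Every call* Update$(v,y,\Phi,\lambda)$ *terminates, and the returned cut $F$ satisfies*

$$\operatorname{val}(\Phi+F,y)-\operatorname{val}(\Phi,y)\ge\begin{cases}\sigma\delta\alpha_v/8&\text{if the call is successful},\\-\sigma\delta\alpha_v/8&\text{otherwise}.\end{cases}\tag{10}$$

*If $T_v$ has at most $k$ levels, then the evaluations made during the call cost at most $(1100L/\sigma)^k\alpha_v$.*

*Proof* The proof is by induction from the leaves, so the lemma is assumed for the children of $v$.

*Termination and cost.* A sweep contains at most one unsuccessful call for each child. Hence the sum of $\alpha_c$ over all of its calls is at most $106\alpha/\sigma$.

By Lemma 3, a cut with multiplier at most $e^{-2L}$ raises the value of a model by at most $e^{-L}<\sigma\delta/8$. Thus a sweep with $\mu\le e^{-2L}$ has no successful call and is completed. A probe therefore performs at most $5L$ sweeps. There are at most two probes, so the cost is at most

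$$2\alpha+10L\cdot\frac{106\alpha}{\sigma}\Big(\frac{1100L}{\sigma}\Big)^{k-1}\le\Big(\frac{1100L}{\sigma}\Big)^k\alpha .$$

*The effect of a probe.* The minimizer of $\Phi(\,\cdot-\xi)$ subject to $m_{A_v\cup S_v}=z$ is $\theta^0+\xi$. The affine function added at the end of Step P3 vanishes under this constraint. Hence

$$\gamma(t)=\operatorname{val}\big(\Phi(\,\cdot-\xi)+tP,z\big)-\operatorname{val}\big(\Phi(\,\cdot-\xi),z\big),$$

and this quantity is determined by the cuts of the children.

Put $\epsilon'=\sigma\delta\alpha/8$. By (10) for the children, every initial segment of a sweep changes the value by at least $-\epsilon'$. An abandoned sweep raises it by at least $13\delta\alpha-\epsilon'$.

The value is a concave function of the added cut, and the expression in parentheses in (5) is a convex combination of two initial segments. Therefore $\gamma(t)\ge-\epsilon'$ on $[0,1]$. If (5) was used, then also $\gamma(1)\ge13\delta\alpha/3-\epsilon'\ge4\delta\alpha$, and so $\gamma(\frac12)\ge2\delta\alpha$. Consequently, type III occurs only when the first sweep was completed. In that case the probe returns exactly the multiplier requested from it.

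Let $t$ be chosen in Step P4 and put $\theta'=\theta(t)$. Using $\theta'$ as a trial point for the parameter $2t\le1$ gives $\gamma(2t)\le2\gamma(t)-B(\theta')$. Thus $B(\theta')\le5\delta\alpha$, and Lemma 4(a) yields

$$H(\theta')\le10^{-5}\alpha .\tag{11}$$

Let $F$ and $\eta$ be the output of the probe, so that $|\eta|\le\alpha$. The gradient of $\Phi+F(\,\cdot+\xi)$ at $\theta'$ vanishes in all variables except $m_{A_v\cup S_v}$. By convexity,

$$B(\theta)+F(\theta+\xi)\ge\gamma(t)+\eta^T(m-m^0)\qquad\text{whenever }m_{A_v}=y .$$

Now let $\theta$ satisfy the hypothesis of Lemma 4, and abbreviate $B=B(\theta)$ and $H=H(\theta)$. Apply the last inequality at $\theta-\xi$ and use Lemma 4(a)–(c). This gives

$$F(\theta)\ge\gamma(t)-\eta^T\xi-12\delta^2\alpha-\sqrt{4\alpha LB}-29LB .$$

Since $\sqrt{4\alpha LB}\le\delta\alpha/16+16LB/\delta$, it follows that

$$F(\theta)\ge\gamma(t)-\eta^T\xi-\frac{\delta\alpha}{12}-\frac{17L}{\delta}B .\tag{12}$$

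Here $|\eta^T\xi|\le\delta\alpha$ and $\gamma(t)-\delta\alpha/12\ge-\delta\alpha/8$.

*Returns in Steps U1 and U2.* Let $\theta$ minimize $\Phi+\sigma F$ subject to $m_{A_v}=y$. By Lemma 3, (12) applies at $\theta$. Since $17L\sigma/\delta\le1$, the left-hand side of (10) is

$$B+\sigma F(\theta)\ge\sigma\Big(\gamma(t)-\eta^T\xi-\frac{\delta\alpha}{12}\Big).$$

For an unsuccessful call, $\xi=0$, and this is at least $-\sigma\delta\alpha/8$. For a probe of type I, $\gamma(t)=2\delta\alpha$. If $\eta_2^TD_v^0u\ge\alpha/2$, then $-\eta_2^T\xi\ge\delta\alpha/2$. In the last two cases, the right-hand side is at least $\sigma\delta\alpha/8$.

*The return in Step U3.* The first probe has type II, so $\|u\|=1$ and $(D_v^0)^T\eta_1=\alpha u$. Moreover, $u^T(D_v^0)^T\eta_2<\alpha/2$. It follows that

$$|\beta\eta_1-\eta_2|\ge\alpha/2 .\tag{13}$$

Indeed, if the second probe has type III, then $\beta=1$ and it suffices to consider the component along $u$. If it has type II, then $|\eta_2|=\alpha$, and $|\beta\eta_1-\eta_2|^2\ge(\beta^2-\beta+1)\alpha^2\ge3\alpha^2/4$.

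Let $\theta'_1,\theta'_2$ be the minimizers selected by the two probes, and put $\rho_i=\nabla_m\Phi(\theta_i')$. By the definition of $\bar a_i$ and stationarity,

$$\nabla\bar a_i^Tp=(\eta_i-\rho_i)^Tp\qquad\text{whenever }p_{A_v}=0 .$$

Let $\theta=(m,D)$ minimize $\Phi+\sigma F_3$ subject to $m_{A_v}=y$. By (13), there is a unit vector $u'$ with $(\beta\eta_1-\eta_2)^TD_v^0u'\ge\alpha/2$. The vector $x=(D_v-D_v^0)u'$ is dominated by $\theta$. From Lemma 4(c), (d) and (11),

$$\begin{aligned}\|b[\theta]\|&\ge\nabla b^T(D_v^0u'+x)\\&\ge\frac\alpha2-2\big(\sqrt{2\alpha H}+2H\big)-12\sqrt{10^{-5}}\,\alpha-12\big(10^{-5}\alpha+H\big)\\&\ge\frac\alpha4-32H ,\end{aligned}$$

where the last inequality uses $2\sqrt{2\alpha H}\le\alpha/8+16H$.

The function $\psi$ has slope at most $1$. Also, $\psi(\alpha/4)\ge\alpha/12$, since $1\le\alpha\le e^L$ and $L\ge100$. Hence, by Lemma 4(a),

$$\frac{\psi(\|b[\theta]\|)}{4L}\ge\frac{\alpha}{48L}-16B\ge2\delta\alpha-16B .$$

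By (12), both $\beta F_1(\theta)$ and $F_2(\theta)$ are at least $-\frac98\delta\alpha-17LB/\delta$. Therefore,

$$B+\sigma F_3(\theta)\ge\frac78\sigma\delta\alpha+\Big(1-\frac{17}{18}-16\sigma\Big)B\ge\frac{\sigma\delta\alpha}{8},$$

which is (10). □

The main result of the paper can now be stated.

**Theorem 1** *Suppose that Assumption 1 holds and that a dissection with at most $h$ levels is given. Let $0<\varepsilon\le G$ and $\ell=\ln(3nNG/\varepsilon)$. Then the nested variable metric method, with its auxiliary problems solved exactly, terminates with an $\varepsilon$-certificate. The total cost of its element evaluations is at most*

$$(2h\ell)^{O(h)}\sum_v\alpha_v|S_v|\;\le\;Nd\,(2h\ell)^{O(h)} .$$

*Proof* Recall that $G$ has been scaled to $1$. Consider the model $\Phi=\Phi_0+F$ after any execution of Step 1. Let $\lambda$ be its multiplier and $J$ the number of successful calls at the root. An unsuccessful call exhausts the budget, so there is at most one such call.

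Direct minimization gives $\min\Phi_0\ge-\frac12W\ln N\ge-WL$. By Lemma 5,

$$\min\Phi\ge-WL-N+J\sigma\delta N/8 .$$

For $x\in Q$, consider the trial point $\theta_x=(x,e^{-L}I)$. Then $\Phi_0(\theta_x)\le n+WL$. Since $\psi(t)\le t$ and the slope of $F$ is at most $e^L$, Lemma 2 gives

$$F(\theta_x)\le F^1(x)+1\le\lambda M(x)+1 .$$

Combining these inequalities yields

$$J\sigma\delta N/8\le\lambda M(x)+3WL\qquad\forall x\in Q.\tag{14}$$

By (3) and Assumption 1(ii), $M(x_*)\le0$. Hence $J\le24WL/(\sigma\delta N)$, and the method reaches Step 3. By Lemma 5, its total cost is at most

$$(J+1)N(1100L/\sigma)^h\le WL^{O(h)}=W(2h\ell)^{O(h)} .$$

In Step 3, $\lambda=\lambda_0$, and (14) shows that $M(x)\ge-\varepsilon$ on $Q$. By (3), for every $x\in Q$ there is a point $z$ in the set defining $M$ such that $g(\Pi z)^T(\Pi z-x)\le\varepsilon$. The minimax theorem then provides a probability distribution on these points that is an $\varepsilon$-certificate. □

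## 5 Complexity for special sparsity patterns

In this section, Theorem 1 is expressed in terms of the treewidth, and the resulting dependence on $w$ is shown to be optimal. It is assumed that $n\ge2$.

**Theorem 2** *Suppose that Assumption 1 holds, that $0<\varepsilon\le G$, and that the pattern has treewidth $w$. For every integer $h\ge1$, an $\varepsilon$-certificate can be obtained deterministically at an evaluation cost of at most*

$$N(w+1)\,n^{1/h}(2h\ell)^{O(h)} .$$

*For a suitable $h$, this is bounded by* (2). *In particular, the cost is at most $N(w+1)n^{o(1)}$ when $\ell=n^{o(1)}$.*

*Proof* The dissection of Lemma 1 has $d\le h\lceil n^{1/h}\rceil(w+1)$, so the first claim follows from Theorem 1. For the second, take $h=\lceil\sqrt{\ln n/\ln(2\ell)}\,\rceil$. Then $h\le2\ell$, and the logarithm of $n^{1/h}(2h\ell)^{O(h)}$ is $O(\sqrt{\ln n\ln\ell}+\ln\ell)$. □

**Planar patterns and grids** Suppose that there are $O(n)$ elements of unit cost and that $\ell=n^{o(1)}$. A planar graph has treewidth $O(\sqrt n)$ [3], so $n^{3/2+o(1)}$ element evaluations suffice. Next, let the variables lie on a cubic grid of fixed dimension $p$, and let each element involve grid points within a bounded distance of one another. The lexicographic ordering has bandwidth $O(n^{1-1/p})$, which bounds the treewidth. Hence $n^{2-1/p+o(1)}$ element evaluations suffice.

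**Sparse Hessians without given elements** Sparse quasi-Newton methods assume only that the pattern of the Hessian is known. The result applies in this setting as well, if partial derivatives can be evaluated separately.

**Corollary 1** *Suppose that $f$ is convex and twice continuously differentiable on $Q$, that $\|\nabla f\|_1\le G$ on $Q$, and that the off-diagonal entries of $\nabla^2f$ are supported on a known graph of treewidth $w$. If $0<\varepsilon\le G$ and $\ln(G/\varepsilon)\le n^{o(1)}$, then a point $\bar x\in Q$ with $f(\bar x)-\min_Qf\le\varepsilon$ can be found with $(w+1)n^{1+o(1)}$ evaluations of partial derivatives of $f$.*

*Proof* Apply Lemma 1 to the graph, with $h$ chosen as in Theorem 2. For fixed $x_{A_v\cup S_v}$, the mixed second derivatives between different child subtrees of $v$ vanish. Induction over the tree therefore gives

$$f(x)=f(0)+\sum_v\big[f(x_{A_v\cup S_v},0)-f(x_{A_v},0)\big].$$

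Take the bracketed terms as the elements. The gradient of each requires at most $2d\le2hk(w+1)$ partial derivatives, and there are at most $3n/(w+1)$ of them. Thus $N\le6hkn=n^{1+o(1)}$. Assumption 1(i) holds with $2nG$ in place of $G$, and the claim follows from Theorem 1. □

**A lower bound** The last result applies the classical resisting oracle of [17] to disjoint blocks.

**Theorem 3** *Suppose that $w+1$ divides $n$. Consider the pattern formed by $N=n/(w+1)$ disjoint elements of $w+1$ variables and unit cost. Any deterministic method that solves every convex problem* (1) *with this pattern and $G=N$ to accuracy $1/2$ uses at least $N(w+1)$ element evaluations on some such problem.*

*Proof* The elements are $f_r(x)=\max_{i\in C_r}s_ix_i$, where the signs $s_i$ are chosen during the computation. When element $r$ is evaluated at $z$, choose an index $i\in C_r$ of largest $|z_i|$ among those whose sign is not yet fixed, if there is one. Fix $s_i$ so that $s_iz_i=|z_i|$. Then return the gradient of the largest term whose sign is fixed, breaking ties in favor of the earliest. This answer remains correct for every choice of the remaining signs.

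Suppose that fewer than $N(w+1)$ evaluations are made. Then some element $r$ still has a free sign, which can be chosen so that $f_r(\bar x)\ge0$ at the output $\bar x$. Each element has minimum $-1$ on its box, and the blocks are disjoint. Hence $f(\bar x)-\min_Qf\ge1$. □

For these instances $\ell=O(\ln n)$. Thus Theorem 2 is optimal in the worst case over patterns of treewidth $w$, up to the factor $n^{o(1)}$.

## 6 Concluding remarks

A variable metric method based on nested dissection has been proposed for convex sums of possibly nonconvex elements, and more generally under Assumption 1. When $\ell=n^{o(1)}$, its evaluations cost as much as $(w+1)n^{o(1)}$ full gradients. No bound on the condition number and no convex splitting are required. In this sense, the clique size of a chordal extension plays the role for sparse problems that the dimension plays for dense ones.

Several questions remain. The auxiliary convex programs have $O(n^2)$ variables, and they and the search in Step P4 have been treated as exact. No bound on the running time has been proved, and no numerical experiments have been performed. The factor $(2h\ell)^{O(h)}$ comes from the recursion, and it is not known whether a polylogarithmic factor is possible. Finally, Theorem 3 concerns the worst pattern of a given treewidth. It leaves open whether $n^{3/2}$ is the correct order for planar patterns, for which nearly linear cost is attainable when every element is convex [5].
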